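# The Cost of Actively De-anonymizing a Whole Network: A Threshold at Rényi Information of Order 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an active de-anonymization attack, the attacker holds a noisy scan of the memberships of $m$ users in $n$ groups. It identifies a victim through noisy membership queries and noiseless identity queries. Known strategies use $O(\ln m)$ queries on average when groups are plentiful. In this paper, the minimum expected number of queries per victim is determined up to constant factors, for every $n$ and every number $k$ of distinct, uniformly chosen victims whose queries may be interleaved. Memberships are i.i.d. and the noise parameters are fixed, with an imperfect but informative scan and informative responses. The cost is then of order
$$\ln m+(m-k)\frac{e^{-nR_0}}{\sqrt n}+k\,\frac{e^{-nJ}}{n},$$
where $R_0$ is the cutoff rate of the scan and $J$ is its Lapidoth–Pfister information of order $2/3$. Logarithmic cost therefore requires about $\ln m/R_0$ groups for one victim, and the strictly smaller number $\ln m/J$ when every user is a victim. The proof rests on a result about guessing a hidden matching: for i.i.d. pairs of records with any finite joint distribution, a greedy strategy is optimal up to an absolute constant.

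## I. Introduction

The groups that a person joins in a social network form a fingerprint. Wondracek et al. [1] showed that a malicious website can exploit this. The attacker scans the member lists of the groups in advance, and then sends two kinds of queries to a visitor's browser:

- A group membership (GM) query tests whether the visitor belongs to a given group.
- A user identity (UID) query tests whether the visitor is a given user.

Shirani, Garg and Erkip [2] modeled this attack by a random bipartite graph with $m$ users and $n$ groups. They asked for bounds on the minimum expected number of queries in terms of $m$, $n$ and the noise. Their best strategy uses $(1+o(1))\ln m/I(U;Y)$ queries, where $U$ is a scanned membership bit and $Y$ is the response to the corresponding query. Its analysis draws on order $\ln^2m/\ln\ln m$ groups. The sequel [3] improves the second-order term under a stated requirement of order $\ln m\ln\ln m$ groups, and gives a converse argument for the leading coefficient. Other graph models are treated in [4]. All three papers concern one victim.

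We ask how far the number of groups can be lowered before no strategy has logarithmic cost, and whether an attacker with many victims can lower it further. Many victims may help, since a user who has been matched to one victim is no longer a candidate for the others.

Our first contribution concerns guessing a hidden matching from correlated records by testing single pairs. For i.i.d. records with any finite joint distribution, we determine the cost up to an absolute constant (Theorem 1). For a perfect matching, the cost is governed by the information measure $J$ of order $2/3$, from the family introduced in [5], [6] (Theorem 2).

Our second contribution is the formula in the abstract, which holds in the model of [2] with fixed, nondegenerate noise (Theorem 3). Its lower bound applies to all adaptive strategies, including those that repeat queries or move between victims. When every user is a victim and $n$ is a constant factor below the threshold, the lower bound also holds with high probability (Theorem 4). We do not determine the leading constants.

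The closest earlier work is on guessing [7], [8]. Arikan [8] showed that the mean number of guesses is governed by order $1/2$ and the cutoff rate. Our single-victim exponent is an instance of this, and its factor $n^{-1/2}$ is familiar from random coding [9]. Christiansen et al. [10] found the Rényi entropy of order $2/3$ as the exponent for guessing either one of two independent strings. The same mechanism is at work in our upper bound, where a wrong pair is tested only if it precedes two true pairs. The main new point is that no strategy can extract more than a constant factor beyond this from the global constraints of a matching. Our greedy analysis is in the spirit of that for min-sum set cover [11]. Without queries, thresholds are known for aligning two databases exactly [12] and almost exactly [13]. Query heuristics for network alignment are studied in [14].

Section II sets up the problem. Section III gives the strategies and the bounds, and Section IV concludes. The proofs are in the Appendix.

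## II. Problem Formulation

Logarithms are natural unless a base is shown. We use the network model of [2]. In the true graph $g^0$, each of $m\ge2$ users belongs to each of $n\ge1$ groups independently with probability $p$. The attacker knows a scan $g^1$. Independently for each entry, the scan omits an edge with probability $e_1$ and adds a missing edge with probability $e_2$.

There are $k\le m$ victims. Victim $v$ is user $\pi(v)$, where $\pi:[1,k]\to[1,m]$ is a uniformly random injection, independent of the graphs. We write $h=m-k$.

**Definition 1.** At each step, an *attack strategy* selects a victim and a query, using $g^1$, all earlier responses and private randomness.

- A GM query returns the victim's membership bit in $g^0$, with false negative probability $f_1$ and false positive probability $f_2$, independently across queries.
- A UID query $(i,v)$ reveals without noise whether $\pi(v)=i$. A positive response *confirms* $v$ and $i$.

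The attack ends when all victims are confirmed. If $Q$ is the total number of queries, then $\bar Q(m,n,k)$ is the infimum of $\mathbb E(Q)/k$ over all strategies.

For $k=1$, this is the quantity studied in [2]. Let $Z$ be an entry of $g^0$, let $U$ be its scanned value, and let $Y$ be a response to a query about it. The parameters are fixed and satisfy
$$0<p<1,\qquad e_1+e_2\ne1,\qquad (e_1,e_2)\notin\{(0,0),(1,1)\},\qquad f_1+f_2\neq1.\tag{1}$$
Thus $U$ and $Z$ are dependent, $P_{UZ}$ has at least three positive entries, and $Y$ depends on $Z$. Constants in $O$, $\Omega$ and $\Theta$ depend only on these parameters, and on $\delta$ where it appears.

**Example 1.** A scan that misses private memberships has $0<e_1<1$ and $e_2=0$, as (1) allows. If responses come from a browser cache, a repeated query may repeat its error. That case is covered by taking the cached bits as $g^0$ and setting $f_1=f_2=0$.

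In the next two definitions, $P$ is any distribution on a finite set $\mathcal U\times\mathcal Z$ with positive marginals. Its support is $S$, and $W(z|u)=P(u,z)/P_U(u)$.

**Definition 2.** The *cutoff rate* of $P$ and its *Lapidoth–Pfister information of order $2/3$* are
$$R_0=-\ln\sum_z\Big(\sum_uP_U(u)\sqrt{W(z|u)}\Big)^2,\tag{2}$$
$$J=-3\ln\max_{a,b}\sum_{u,z}P(u,z)^{2/3}a(u)^{1/3}b(z)^{1/3},\tag{3}$$
where $a$ and $b$ range over distributions on $\mathcal U$ and $\mathcal Z$.

**Definition 3.** In the *matching problem* $(P,m,k)$, the users have i.i.d. records $U_1,\dots,U_m\sim P_U$, independent of $\pi$. The victims have conditionally independent records $Z_v\sim W(\cdot|U_{\pi(v)})$. The attacker sees all records and must confirm all victims using UID queries alone. The minimum expected number of queries per victim is $G(P,m,k)$.

An attacker who is told the true group signature of every victim faces the matching problem $(P_{UZ}^n,m,k)$.

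## III. Expected Number of Queries: Lower Bounds and Matching Strategies

We describe three strategies. The first solves every matching problem up to a constant factor. The second has a cost that can be evaluated. The third is an attack in the model of Definition 1.

### A. Greedy Elimination Strategy (GES)

Fix an ordering $s_t=(u_t,z_t)$, $t=1,\dots,|S|$, of the support. At stage $t$, the associated *elimination strategy* goes through the pairs $(i,v)$ with $(U_i,Z_v)=s_t$. It queries such a pair unless $i$ or $v$ is already confirmed.

Let $S_t=\{s_t,s_{t+1},\dots\}$, and define the residual marginals
$$r_t(u)=\sum_{z:(u,z)\in S_t}P(u,z),\qquad c_t(z)=\sum_{u:(u,z)\in S_t}P(u,z).$$
We show in the Appendix that the expected number of queries per victim is at most
$$1+\sum_t\big(hP_U(u_t)+(k-1)r_t(u_t)\big)c_t(z_t).\tag{4}$$
The GES builds the ordering one element at a time. It takes $s_t$ to be an element of $S_t$ that attains
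$$\theta_t=\min_{(u,z)\in S_t}\frac{\big(hP_U(u)+kr_t(u)\big)c_t(z)}{P(u,z)}.\tag{5}$$

Two functionals describe its cost. The first is
$$A(P)=\sum_{u,u',z}P_U(u)P_U(u')\min\{W(z|u),W(z|u')\}.\tag{6}$$
For nonempty $F\subseteq S$, let $\lambda(F)$ be the least $\lambda$ such that $P(u,z)\le\lambda\,a(u)b(z)$ on $F$ for some distributions $a,b$. Note that $\lambda(F)\ge P(F)$. The second functional is
$$B(P)=\max_{\mathcal F}\sum_{F\in\mathcal F}\frac{P(F)^3}{\lambda(F)},\tag{7}$$
where $\mathcal F$ ranges over families of disjoint nonempty subsets of $S$.

**Theorem 1.** *For every finite $P$ and all $1\le k\le m$,*
$$\max\Big\{1+\frac{hA(P)}2,\ \frac{kB(P)}{15}\Big\}\le G(P,m,k)\le1+128\,hA(P)+512\,kB(P).$$
*The GES achieves the upper bound. Hence it is optimal among all adaptive strategies up to an absolute constant factor.*

*Proof.* See Appendix A.

### B. Tilted Elimination Strategy (TES)

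Let $(a,b)$ attain the maximum in (3), and put $\kappa=e^{-J/3}$. The Appendix shows that $a$ and $b$ are positive. On $S$, define a score and a tilted distribution by
$$\ell(u,z)=\ln\frac{P(u,z)}{a(u)b(z)},\qquad V(u,z)=\frac{P(u,z)^{2/3}a(u)^{1/3}b(z)^{1/3}}{\kappa}.$$
Let $\sigma^2$ be the variance of $\ell$ under $V$. The TES is the elimination strategy that lists $S$ by non-increasing $\ell$. Its score is the information density used in [3], with the marginals of $P$ replaced by $a$ and $b$.

**Theorem 2.** *(i) For every finite $P$ and every $m$,*
$$\frac{m\,e^{-J}}{2000(1+\sigma^2)}\le G(P,m,m)\le1+(m-1)e^{-J},$$
*and the TES achieves the upper bound.*

*(ii) If $P=P_{UZ}$ and (1) holds, then $0<R_0<J<I(U;Z)$, and for $n\ge1$,*
$$A(P^n)=\Theta\big(e^{-nR_0}/\sqrt n\big),\qquad B(P^n)=\Theta\big(e^{-nJ}/n\big).$$

*Proof.* See Appendix B.

**Remark 1.** The gain from many victims requires a noisy scan. If $U=Z$, put $\rho=\sum_uP_U(u)^2$. Then $A=\rho$, singletons give $B\ge\rho$, and (4) equals $1+(m-1)\rho$. So $G$ is of order $1+m\rho$ for every $k$.

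### C. Screening and Elimination Strategy (SES)

We return to Definition 1, with $R_0$ and $J$ computed from $P_{UZ}$. Learning every signature reliably by plain repetition would cost order $\ln^2m$ queries per victim. The SES does this only for the few victims that a first guess misses. It has parameters $K\ge1$ and $n'\le n$. Put
$$n_0=\min\{n,\lceil\ln m/R_0\rceil\},\qquad M=\Big\lceil\frac{2\ln(m^2n_0)}{(1-f_1-f_2)^2}\Big\rceil.$$

1. For each victim, query each of the first $n'$ groups $K$ times. Send one UID query for a user of maximum likelihood.
2. For each unconfirmed victim, query each of the first $n_0$ groups $M$ more times. Estimate each true bit according to whether the mean response is nearer to $1-f_1$ or to $f_2$.
3. Run the GES for $(P_{UZ}^{n_0},m,k)$ on the estimated signatures, skipping confirmed users and victims. If any victims remain, query their remaining pairs.

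Define
$$\Psi(n)=(m-k)\frac{e^{-nR_0}}{\sqrt n}+k\,\frac{e^{-nJ}}n.$$

**Theorem 3.** *Assume (1). Uniformly over $m\ge2$, $n\ge1$ and $1\le k\le m$,*
$$\bar Q(m,n,k)=\Theta\big(\ln m+\Psi(n)\big).\tag{8}$$
*Moreover, if $\delta>0$ is fixed and $n\ge(1+\delta)\ln m/I(U;Y)$, then*
$$\bar Q(m,n,k)\le(1+\delta)\frac{\ln m}{I(U;Y)}+O\big(1+\Psi(n)\big).\tag{9}$$

*Proof.* See Appendix C.

**Remark 2.** Formula (8) locates the thresholds to within a bounded number of groups. Let
$$n_{\rm one}=\frac{\ln m-\frac32\ln\ln m}{R_0},\qquad n_{\rm all}=\frac{\ln m-2\ln\ln m}{J}.$$
At these values $\Psi=\Theta(\ln m)$, for $k=1$ and $k=m$ respectively. Each further group divides $\Psi$ by at least $e^{R_0}$. So in both cases, $\bar Q=O(\ln m)$ if and only if $n$ is at least the threshold minus $O(1)$.

**Remark 3.** Suppose that (1) holds and the responses are noiseless, so that $I(U;Y)>J>R_0$. By (9), the bound $(1+o(1))\ln m/I(U;Y)$ of [2] holds as soon as $n-n_{\rm one}\to+\infty$. If $n-n_{\rm one}\to-\infty$, every single-victim strategy exceeds it by an unbounded factor. The same statements hold for $k=m$ with $n_{\rm all}$. In particular, the condition $n'\le n$ stated in [2, Theorem 3], where $n'\approx\ln m/I(U;Y)$, is not sufficient by itself.

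**Remark 4.** Interleaving is necessary for the gain. Suppose that each victim must be confirmed before the next one is queried. Then each of the first $\lceil k/2\rceil$ victims poses a single-victim problem with more than $m/2$ users. By (8), the cost per victim is $\Theta(\ln m+me^{-nR_0}/\sqrt n)$ for every $k$.

**Example 2.** Let $p=1/2$, $e_1=e_2=0.1$ and $f_1=f_2=0$. By concavity and symmetry, uniform $a$ and $b$ are optimal in (3). In bits, $I\approx0.531$, $J\approx0.404$ and $R_0\approx0.322$.

| Task | Threshold for $n/\log_2m$ |
|---|---|
| Match almost all users, without UID queries [13] | $1.88$ |
| Confirm all users at logarithmic cost each | $2.47$ |
| Confirm one user at logarithmic expected cost | $3.11$ |
| Match all users, without UID queries [12] | $3.59$ |

With $n=2\log_2m$, one victim costs about $m^{0.356}$ queries on average. The whole network costs about $m^{0.192}$ queries per user.

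A large expectation could be caused by rare runs of the attack. For the whole network, this is not what happens.

**Theorem 4.** *Assume (1), fix $\delta\in(0,1)$, and let $k=m$ and $1\le n\le(1-\delta)\ln m/J$. There is a constant $c>0$ such that, for all large $m$, every strategy satisfies*
$$\Pr\Big(Q\ge c\,\frac{m^2e^{-nJ}}n\Big)\ge1-\exp(-m^{\delta/2}).$$

*Proof.* See Appendix D.

## IV. Conclusion

For fixed parameters satisfying (1), we have determined the order of the query cost of active de-anonymization for all numbers of users, groups and victims. Logarithmic cost persists down to about $\ln m/R_0$ groups for one victim. Attacking all users together lowers this threshold to about $\ln m/J$, and no strategy lowers it further.

## V. Appendix

### A. Proof of Theorem 1

In the lower bounds we may fix the attacker's private randomness and assume that no pair is queried twice.

**Lower bound in terms of $A$.** Fix a victim $v$, and reveal $\pi(v')$ for all $v'\ne v$. There remain $h+1$ candidates for $v$, with i.i.d. records. Only queries that pair $v$ with these candidates have unknown responses. Given all records, the strategy therefore tests the candidates in a fixed order.

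The probability that the candidates have records $(u_j)$, that $Z_v=z$, and that $\pi(v)=i$ is
$$\frac1{h+1}W(z|u_i)\prod_jP_U(u_j).$$
Each unordered pair of candidates causes one wrong query when its later member is $\pi(v)$. By (6), this has probability at least $A/(h+1)$. So $v$ receives at least $1+\binom{h+1}2A/(h+1)=1+hA/2$ queries on average.

**Lower bound in terms of $B$.** We first treat records confined to one set $F$.

**Lemma 1.** *Let $F\subseteq S$ be nonempty, let $N\ge1$, and put $t_0=N^2P(F)/(e^2\lambda(F))$. In the matching problem $(P(\cdot|F),N,N)$, the total number $T$ of queries of any strategy satisfies*
$$\Pr(T\le t)\le(t/t_0)^N\quad\text{for all }t\ge0,\qquad\mathbb E(T)\ge t_0/2.$$

*Proof.* Fix the records. A run that ends within $t$ queries is determined by the positions of its $N$ positive responses, and the run determines $\pi$. So at most $\binom{\lfloor t\rfloor}N\le t^N/N!$ permutations lead to $T\le t$.

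Let $a,b$ attain $\lambda(F)$. The joint probability of given records and a given $\pi$ is
$$\frac1{N!}\prod_vP(u_{\pi(v)},z_v|F)\le\frac1{N!}\Big(\frac{\lambda(F)}{P(F)}\Big)^N\prod_ia(u_i)\prod_vb(z_v).$$
The right side does not depend on $\pi$. Summing over those permutations and then over the records gives
$$\Pr(T\le t)\le\frac{(t\lambda(F)/P(F))^N}{(N!)^2}\le(t/t_0)^N,$$
because $N!\ge(N/e)^N$. Finally, $\mathbb E(T)\ge\int_0^{t_0}(1-t/t_0)\,dt=t_0/2$. ∎

Now take a disjoint family $\mathcal F$. Whenever $(U_{\pi(v)},Z_v)\in F\in\mathcal F$, give the label $F$ to both victim $v$ and user $\pi(v)$. Reveal all labels. The class with label $F$ has $N_F\sim\mathrm{Bin}(k,P(F))$ victims and equally many users.

The true pairs of records $(U_{\pi(v)},Z_v)$ are i.i.d. and independent of $\pi$. So, given the labels, each class is matched uniformly at random and has i.i.d. true pairs with law $P(\cdot|F)$, independently of everything outside it. A query with exactly one end in the class has a negative response. Hence, given everything outside the class, the queries inside it form a strategy for $(P(\cdot|F),N_F,N_F)$.

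Different classes use different queries, and $\mathbb E(N_F^2)\ge k^2P(F)^2$. Lemma 1 gives
$$kG(P,m,k)\ge\frac{k^2}{2e^2}\sum_{F\in\mathcal F}\frac{P(F)^3}{\lambda(F)}.$$
Since $2e^2<15$, we obtain $G\ge kB/15$.

**Proof of (4).** Call a wrong pair $(i,v)$ *exposed* if, for some $t$:

- $(U_i,Z_v)=s_t$;
- $(U_{\pi(v)},Z_v)\in S_t$;
- if $i=\pi(v')$ for some victim $v'$, then also $(U_i,Z_{v'})\in S_t$.

Every true pair is confirmed by the end of its own stage. So an elimination strategy queries only true pairs and exposed pairs. This remains so if any set of victims is confirmed in advance.

Given $\pi$, the three conditions hold with probability $P_U(u_t)c_t(z_t)$ if $i$ is not a victim. Otherwise they hold with probability $r_t(u_t)c_t(z_t)$, since the two true pairs are independent. Summing over $t$ and $i$ gives (4).

**Upper bound.** By (5), the sum in (4) is at most $\sum_t\theta_tP(s_t)$ for the GES. Put $\mu_t=P(S_t)$ and $T_j=\{t:2^{-j-1}<\mu_t\le2^{-j}\}$ for $j\ge0$. For nonempty $T_j$, let $\tau_j$ maximize $\theta_t$ over $T_j$. The elements indexed by $T_j$ have total mass at most $2^{-j}\le2\mu_{\tau_j}$. Therefore
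$$\sum_t\theta_tP(s_t)\le2\sum_j\theta_{\tau_j}\mu_{\tau_j}.\tag{10}$$

Fix $j$, and write $\theta,\mu,r,c$ for the quantities at time $\tau_j$. Both $r$ and $c$ have total mass $\mu$. Let
$$E_j=\{s_t:t\ge\tau_j,\ t\in T_j\cup T_{j+1}\}.$$
The rest of $S_{\tau_j}$ has mass at most $2^{-j-2}$, so $P(E_j)\ge\mu/2$. By the greedy choice,
$$\theta P(u,z)\le\big(hP_U(u)+kr(u)\big)c(z)\qquad\text{on }E_j.$$
Split $E_j$ according to whether $hP_U(u)\ge kr(u)$. One of the two parts, $F_j$, has mass at least $\mu/4$.

*Case 1: $hP_U(u)\ge kr(u)$ on $F_j$.* Then $h>0$, and $W(z|u)\le2hc(z)/\theta$ on $F_j$. For $(u,z),(u',z)\in F_j$, this gives
$$\min\{W(z|u),W(z|u')\}\ge\frac{\theta\,W(z|u)W(z|u')}{2hc(z)}.$$
By the Cauchy–Schwarz inequality, these triples contribute to (6) at least
$$\frac\theta{2h}\sum_{z:c(z)>0}\frac1{c(z)}\Big(\sum_{u:(u,z)\in F_j}P(u,z)\Big)^2\ge\frac{\theta P(F_j)^2}{2h\mu}\ge\frac{\theta\mu}{32h}.$$

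*Case 2: $hP_U(u)<kr(u)$ on $F_j$.* The distributions $r/\mu$ and $c/\mu$ show that $\lambda(F_j)\le2k\mu^2/\theta$. Hence
$$\frac{P(F_j)^3}{\lambda(F_j)}\ge\frac{\theta\mu}{128k}.$$

The sets $F_j$ with even $j$ are disjoint, and so are those with odd $j$. Each parity therefore contributes at most $32hA+128kB$ to $\sum_j\theta_{\tau_j}\mu_{\tau_j}$. By (10), the expected number of exposed pairs per victim is at most $128hA+512kB$. ∎

### B. Proof of Theorem 2

**The tilted distribution.** For fixed $b$, the sum in (3) is $\sum_ua(u)^{1/3}\phi(u)$, where $\phi(u)=\sum_zP(u,z)^{2/3}b(z)^{1/3}$. The equality case of Hölder's inequality shows that the maximizer has $a\propto\phi^{3/2}$.

Suppose that $a(u)=0$. Then $\phi(u)=0$, so $b(z)=0$ for some $z$ with $P(u,z)>0$. Mix point masses at $u$ and $z$ into $a$ and $b$, each with weight $\epsilon$. The sum becomes at least $(1-\epsilon)^{2/3}\kappa+(\epsilon P(u,z))^{2/3}$, which exceeds $\kappa$ for small $\epsilon$. This is a contradiction, so $a$ is positive.

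Also $V_U\propto a^{1/3}\phi\propto a$. The same arguments apply to $b$. Thus
$$V=\frac{Pe^{-\ell/3}}\kappa=\frac{ab\,e^{2\ell/3}}\kappa\ \text{ on }S,\qquad V_U=a,\qquad V_Z=b.\tag{11}$$
The next two steps use only (11). They therefore also apply to $P^n$, with $a^n,b^n,V^n,\kappa^n$ and the sum of $\ell$ over the coordinates, whose variance is $n\sigma^2$.

**Lower bound.** Consider the nonempty sets $F_j=\{(u,z)\in S:j\le\ell<j+1\}$, $j\in\mathbb Z$. We have $\lambda(F_j)\le e^{j+1}$, and (11) gives $P(F_j)\ge\kappa e^{j/3}V(F_j)$. Hence
$$\frac{P(F_j)^3}{\lambda(F_j)}\ge e^{-1}\kappa^3V(F_j)^3.\tag{12}$$
By Chebyshev's inequality, some collection of at most $4\sigma+2$ of these sets has $V$-mass at least $3/4$. Convexity and $(4\sigma+2)^2\le20(1+\sigma^2)$ give
$$B(P)\ge\frac{(3/4)^3\kappa^3}{e(4\sigma+2)^2}\ge\frac{\kappa^3}{130(1+\sigma^2)}.$$
With Theorem 1, this proves the lower bound in (i). Applied to $P^n$, it gives $B(P^n)=\Omega(e^{-nJ}/n)$.

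**Upper bound.** Define
$$\gamma(u)=\sup_{x\in\mathbb R}\mathbb E_V\big(e^{(\ell-x)/3}\,\mathbf 1(\ell\le x)\,\big|\,U=u\big)\le1,$$
and define $\gamma'(z)$ in the same way, conditioning on $Z=z$. In the TES, every element of $S_t$ has $\ell\le\ell_t$, where $\ell_t=\ell(s_t)$. By (11),
$$r_t(u_t)\le\kappa e^{\ell_t/3}a(u_t)\gamma(u_t),\qquad c_t(z_t)\le\kappa e^{\ell_t/3}b(z_t)\gamma'(z_t).$$
Multiply these bounds, sum over $t$, and use $ab\,e^{2\ell/3}=\kappa V$. Then (4) gives
$$G(P,m,m)\le1+(m-1)\kappa^3\,\mathbb E_V\big(\gamma(U)\gamma'(Z)\big).$$
This completes (i). Since $mB/15\le G(P,m,m)$, letting $m\to\infty$ also gives
$$B(P)\le15\kappa^3\,\mathbb E_V\big(\gamma(U)\gamma'(Z)\big).\tag{13}$$

**Nondegeneracy.** From now on, $P=P_{UZ}$ and (1) holds. We use the following observation. Suppose that a distribution $P'$ with support $S$ satisfies $P'(u,z)=\psi(u)P'_Z(z)$ on $S$. Then $\psi$ is positive, and $\sum_{u:(u,z)\in S}\psi(u)=1$ for both values of $z$. Since $|S|\ge3$, one of these sums has two terms. So both do, and $|S|=4$.

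If $\ell$ were a function of $u$ alone on $S$, the observation would apply to $V$ by (11). Then $P=ab\,e^\ell$ would be a product distribution, contrary to (1). So $\ell(u_0,\cdot)$ is nonconstant on $S$ for some $u_0$. Symmetrically, $\ell(\cdot,z_0)$ is nonconstant on $S$ for some $z_0$. Applied to $P$, the observation shows that $\iota=\ln(P/(P_UP_Z))$ is nonconstant on $S$.

**The strict inequalities.** Strict concavity of the square root gives $R_0>0$. Using $P_U$ and $P_Z$ in (3) gives $\kappa\ge\mathbb E_P(e^{-\iota/3})>e^{-I(U;Z)/3}$. So $J<I(U;Z)$.

By (11), $J=D(V\|a\times b)+2D(V\|P)$. The Cauchy–Schwarz and Jensen inequalities give
$$e^{-R_0/2}\ge\sum_{u,z}\sqrt{P(u,z)P_U(u)b(z)}\ge\exp\Big(-\tfrac12D(V\|P)-\tfrac12D(V\|P_U\times b)\Big).$$
Since $D(V\|P_U\times b)=D(V\|a\times b)+D(V_U\|P_U)$, it follows that
$$J-R_0\ge D(V\|P)-D(V_U\|P_U).$$
The right side is positive, because $V/P$ is not a function of $u$ alone.

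**The polynomial factors.** Let $\Sigma_N$ be a sum of $N$ i.i.d. copies of a fixed, bounded, nonconstant random variable. By the Berry–Esseen theorem [15], its distribution function is uniformly within $O(N^{-1/2})$ of the Gaussian one with the same mean and variance. Hence every unit interval has probability $O(N^{-1/2})$. If the mean is zero, then also $\Pr(|\Sigma_N|\le C)=\Omega(N^{-1/2})$ for a large enough constant $C$.

Under $V^n$, at least $na(u_0)/2$ coordinates of $U^n$ equal $u_0$, except with probability $e^{-\Omega(n)}$. Given such a $U^n$, the score is a sum of $\Omega(n)$ i.i.d. nonconstant terms and an independent remainder. So
$$\gamma(U^n)\le\sum_{j\ge0}e^{-j/3}\,O(n^{-1/2})=O(n^{-1/2}).$$
The same holds for $\gamma'(Z^n)$. Now (13) gives $B(P^n)=O(e^{-nJ}/n)$.

Finally, by (2), the weights $e^{R_0}P_U(u)P_U(u')\sqrt{W(z|u)W(z|u')}$ form a distribution on triples $(u,u',z)$. Under it, $\Delta=\ln(W(z|u)/W(z|u'))$ is bounded and symmetric. It is nonconstant, since for some $z$ the values $W(z|0)$ and $W(z|1)$ are positive and different. For positive $x,y$ we have $\min\{x,y\}=\sqrt{xy}\,e^{-|\ln(x/y)|/2}$. Therefore, with i.i.d. copies $\Delta_i$ of $\Delta$,
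$$A(P^n)=e^{-nR_0}\,\mathbb E\big(e^{-|\Delta_1+\dots+\Delta_n|/2}\big)=\Theta\big(e^{-nR_0}/\sqrt n\big).\qquad∎$$

### C. Proof of Theorem 3

**Lower bound.** Give the attacker the true signature of every victim. It can then simulate all GM responses, so $\bar Q\ge G(P_{UZ}^n,m,k)$. By Theorems 1 and 2, this is $\Omega(\Psi(n))$.

Next, fix $g^1$ and the private randomness, which are independent of $\pi$. The response strings of completed attacks form a binary prefix-free set, and each of them determines $\pi$. So
$$\mathbb E(Q)\ge\log_2\frac{m!}{(m-k)!}\ge\frac km\log_2m!\ge\frac k2\log_2m.$$
These two bounds give the lower bound in (8).

**Step 1 of the SES.** Let $I_K$ be the mutual information between $U$ and $K$ independent responses about $Z$. Fix $K$ and $\delta>0$, and put $n'=\lceil(1+\delta)\ln m/I_K\rceil$. Suppose that $n'\le n$.

Score each user by the sum, over the $n'$ groups, of the information densities between the scanned bit and the victim's $K$ responses. Maximizing this score maximizes the likelihood. The true user's score is a sum of $n'$ bounded i.i.d. terms with mean $I_K$. By Hoeffding's inequality, it exceeds $(1+\delta/2)\ln m$ except with probability $m^{-\Omega(1)}$.

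For any other user, the exponential of the score has mean at most one. By Markov's inequality and a union bound, some other user exceeds the same level with probability at most $m^{-\delta/2}$. So each victim remains unconfirmed with probability $O(m^{-c'})$, for some $c'>0$.

**Steps 2 and 3.** Since $n_0M=O(\ln^2m)$, Step 2 costs $O(1)$ per victim on average. By Hoeffding's inequality, each estimated bit is wrong with probability at most $\exp(-M(1-f_1-f_2)^2/2)\le1/(m^2n_0)$. Some estimate is therefore wrong with probability at most $1/m$. Step 3 never uses more than $m$ queries per victim, so this event contributes at most one.

If all estimates are right, Step 3 queries only true pairs and pairs that are exposed with respect to the true signatures. The set of exposed pairs is defined without reference to Step 1. By Appendix A and Theorem 2, its expected size is $O(k\Psi(n_0))$. If $n_0<n$, then $\Psi(n_0)\le me^{-n_0R_0}\le1$. Altogether,
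$$\bar Q(m,n,k)\le Kn'+O\big(1+\Psi(n)\big).\tag{14}$$
Taking $K=1$ proves (9).

**Upper bound in (8).** Since $f_1+f_2\ne1$, we have $I_K\to I(U;Z)>J$ as $K\to\infty$. Fix $K$ and $\delta$ so that $\eta=1-(1+\delta)J/I_K$ is positive. If $n\ge n'$, then (14) gives the claim.

If $n<n'$, then $nJ\le(1-\eta)\ln m$, and so
$$\Psi(n)\ge me^{-nJ}/n\ge m^\eta/n=\Omega(\ln^2m).$$
In this case we omit Step 1. Step 2 costs $O(\ln^2m)=O(\Psi(n))$ per victim, and the analysis of Step 3 is unchanged. ∎

### D. Proof of Theorem 4

As in Appendix C, it suffices to treat the matching problem $(P^n,m,m)$ with $P=P_{UZ}$. Use the sets $F_j$ of Appendix B for $P^n$, and put $L=4\sigma\sqrt n+2$.

Some collection of at most $L$ of these sets has $V^n$-mass at least $3/4$. Keep those with $V^n(F_j)\ge1/(4L)$. They have total mass at least $1/2$. Write $w_j=P^n(F_j)^3/\lambda(F_j)$, so that $w_j\le P^n(F_j)$. By (12) and convexity, the kept sets satisfy
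$$\sum_jw_j\ge\frac{e^{-nJ}}{8eL^2},\qquad mP^n(F_j)\ge mw_j\ge\frac{m^\delta}{64eL^3}.$$

Reveal the labels of the kept sets, as in Appendix A. By the Chernoff bound, class $j$ has size $N_j\ge mP^n(F_j)/2$, except with probability $\exp(-mP^n(F_j)/8)$. Given the labels and such a size, apply Lemma 1 with $t=t_0/e$. Except with probability $e^{-N_j}$, the number of queries inside class $j$ exceeds
$$\frac{N_j^2P^n(F_j)}{e^3\lambda(F_j)}\ge\frac{m^2w_j}{4e^3}.$$

Since $L=O(\sqrt{\ln m})$, the exceptional probabilities sum to at most $\exp(-m^{\delta/2})$ for large $m$. Outside the exceptional events,
$$Q\ge\frac{m^2e^{-nJ}}{32e^4L^2}.$$
The claim follows because $L^2=O(n)$. ∎
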